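# A Classification of Error-Tolerant Schemes for Assessing Conditional Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian networks and their asymmetric extensions specify a distribution through a list of conditional probabilities, some of which are asserted to be equal. We ask which other lists can serve this purpose. We allow any events in a finite outcome space, and any constraints among the listed probabilities that bound none of them away from zero. There are three main results. (1) Suppose the list has enough entries to determine a distribution, and all positive answers within some fixed error of the constraints are consistent. Then the list is a *nested similarity network*. Conversely, every positive set of answers to such a network determines exactly one positive distribution. (2) When the constraints are independence assertions among the listed probabilities, such a list remains determinate with zero probabilities if and only if it is a recursive multinet, that is, an event tree. The same condition characterizes uniform stability. (3) Without the tolerance requirement, independence schemes that have no ordering exist. If all their admissible answers, zeros included, determine a distribution, they still obey a product formula.

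## 1 Introduction

An expert who fills in the tables of a Bayesian network cannot contradict himself, and when he has finished, exactly one distribution agrees with his answers. Much of the practical value of the representation rests on these two guarantees.

Geiger and Heckerman [1991], building on Heckerman [1990], studied two representations of asymmetric independence. A *Bayesian multinet* splits the hypotheses by a partition and is never redundant. A *similarity network* compares hypotheses along a connected cover. It asks more natural questions, but it can be redundant, and its inference theorem needs positive priors. Their paper ends by calling for further representation schemes. Context-specific networks [Boutilier et al., 1996] and staged trees [Smith and Anderson, 2008] are among those that followed. We address the converse question: what must *any* scheme with the two guarantees look like?

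Earlier work treats consistency for particular kinds of assessments. These include whole conditional tables [Gelman and Speed, 1993; Arnold et al., 2001], cyclic networks [Baier et al., 2022], trees of conditional constraints [Lukasiewicz, 1999], and probabilities of single outcomes given events [Morton, 2013]. Gilio and Ingrassia [1998] study when an entire set of assessments is coherent. Bergsma and Rudas [2002] characterize variation independence within a family of marginal log-linear parametrizations. We know of no classification that allows arbitrary events together with independence assertions.

We make three contributions, all for finite outcome spaces and for constraints among the listed probabilities.

1. We define nested similarity networks, which apply partitions and connected covers recursively. Among schemes that ask enough questions and bound no answer away from zero, they are the only ones that remain consistent when the constraints are slightly wrong (Theorem 2).
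2. Among tolerant independence schemes with enough questions, recursive multinets are the only ones that remain determinate with zero probabilities. They are also the only uniformly stable ones (Theorem 4).
3. Any independence scheme that yields exactly one distribution for all admissible answers, zeros included, obeys a product formula, although it need not have an ordering (Theorem 5).

The trees we obtain are known in combinatorics. They describe minimally unsatisfiable formulas with one more clause than variables [Aharoni and Linial, 1986; Davydov et al., 1998; Kullmann, 2000, 2011] and the related sign-solvable linear systems [Brualdi and Shader, 1995]. Our counting and matching arguments follow that literature. Its theorems assume a property of all truth assignments, or of all matrices with a given sign pattern. Independence assertions remove this freedom, since they may confine exponentially many answers to a set of very small dimension. The main new step is to recover the tree from an arbitrarily thin neighborhood of that set.

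Section 2 defines the representation and gives its inference rule. Section 3 proves the classification. Section 4 treats zero probabilities and stability, and Section 5 summarizes.

## 2 Representation and Inference

### 2.1 Questionnaires and Schemes

The following example shows that asking the right number of questions is not enough.

> A pump has stopped for exactly one of four reasons: a blocked inlet ($a$), a worn seal ($b$), a seized motor ($c$), or a blown fuse ($d$). One analyst asks the engineer for $P(a\mid\{a,b\})$, $P(b\mid\{b,c\})$ and $P(\{a,c\}\mid\{a,c,d\})$. A second analyst asks for $P(a\mid\{a,b\})$, $P(c\mid\{c,d\})$ and $P(\{a,c\})$.

The first analyst can accept any three numbers in $(0,1)$. The second cannot, because her third number must be a weighted average of the other two.

Throughout, $\Omega$ is a set of $N\ge2$ outcomes, such as all value combinations of the hypotheses and findings.

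**Definition** A *question* $q$ is a list of $r_q\ge2$ disjoint nonempty events $B_{q,1},\dots,B_{q,r_q}$, called its *cells*. Their union $A_q$ is its *scope*, and $r_q-1$ is its *weight*. A *questionnaire* $Q$ is a finite list of questions. A *sheet* $\theta$ assigns a probability vector $(\theta_{q,1},\dots,\theta_{q,r_q})$ to each question. A distribution $P$ *fits* $\theta$ if

$$P(B_{q,k})=\theta_{q,k}\,P(A_q)\qquad\text{for all } q,k. \tag{1}$$

A sheet or distribution is *positive* if all its entries are. A positive sheet is *consistent* if some positive distribution fits it. The distance between two sheets is the largest absolute difference of corresponding entries.

A question lies *inside* $S\subseteq\Omega$ if its scope does. Let $w(S)$ be the total weight of the questions inside $S$. Equations (1) amount to $w(\Omega)$ homogeneous linear equations. If $w(\Omega)<N-1$, every consistent sheet is therefore fitted by infinitely many positive distributions. We say that $Q$ *has enough questions* if $w(\Omega)\ge N-1$.

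**Definition** A *scheme* is a questionnaire $Q$ with a nonempty set $D$ of admissible sheets. It *sets no floor* if $\inf_{\theta\in D}\theta_{q,k}=0$ for every $q$ and $k$.

In an *independence scheme*, the questions are partitioned into groups. The questions in a group have the same number of cells and pairwise disjoint scopes. The set $D$ consists of all sheets, positive or not, that give the same answer to all questions in a group.

A group asserts that, given that one of its scopes occurs, the index of the cell is independent of which scope it is. The expert supplies one answer per group. An independence scheme clearly sets no floor.

For example, a Bayesian network on $u_1,\dots,u_n$ has one question $P(u_j\mid v_1\dots v_{j-1})$ for each $j$ and each value combination of the earlier variables. Questions about $u_j$ are grouped when they agree on its parents. A multinet first asks which part of the partition holds, and then asks the questions of each local network in that network's own order.

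A similarity network with root $h$ and a common ordering asks for $P(h\mid A_i)$ for each set $A_i$ of its cover, and for $P(u_j\mid v_1\dots v_{j-1},h_i)$. Hypothesis-specific independence groups questions under one hypothesis. Subset independence groups questions across hypotheses. A general set $D$ can also express parametric forms and inequalities.

### 2.2 Nested Similarity Networks

**Definition** A questionnaire is a *nested similarity network* if there is a rooted tree with the following properties.

1. Its leaves are the outcomes and its internal nodes are the questions.
2. Node $q$ has $r_q$ children.
3. Each cell $B_{q,k}$ is contained in the set $S_{q,k}$ of leaves at or below the $k$th child of $q$.

The sets $S_{q,k}$ are the *branches* of $q$. If every cell equals its branch, the questionnaire is a *recursive multinet*.

A recursive multinet is an event tree, and with groups of equal answers it is a staged tree. In a nested similarity network the expert need not weigh whole branches against each other. Any nonempty part of each branch may be used in the comparison.

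**Theorem 1** *Every positive sheet $\theta$ of a nested similarity network is fitted by exactly one positive distribution $P_\theta$. It can be computed with $O(N^2)$ arithmetic operations.*

We use induction on the tree, the case of a leaf being trivial. Let the root have cells $B_k$, branches $S_k$ and answer $(\theta_k)$. Equations (1) are homogeneous. Hence a positive $P$ fits the questions in the $k$th subtree if and only if $P(\cdot\mid S_k)$ is the distribution $P_k$ supplied by induction. The root question then requires $P(S_k)P_k(B_k)$ to be proportional to $\theta_k$. Its only solution is

$$P(S_k)=K\cdot\frac{\theta_k}{P_k(B_k)}, \tag{2}$$

where $K$ normalizes. There are fewer than $N$ internal nodes, and each takes $O(N)$ operations. □

For example, the first analyst's tree joins $a$ to $b$, then $\{a,b\}$ to $c$, and then $\{a,b,c\}$ to $d$. The answers $1/2$, $1/3$, $3/4$ give the probabilities $1/5$, $1/5$, $2/5$, $1/5$.

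Connected covers without redundancy are a special case. Suppose a connected cover of $n$ hypotheses satisfies $\sum_i(|A_i|-1)=n-1$. List its sets so that each meets the union of the earlier ones. The count forces each set after the first to meet that union in exactly one hypothesis, which serves as the cell for the branch built so far.

## 3 Knowledge Acquisition

### 3.1 Tolerance

Independence assertions are seldom exactly true. An expert who has called two probabilities equal may later decide that they differ slightly. Such a revision should not make the knowledge base contradictory.

**Definition** A scheme $(Q,D)$ is *tolerant* if there is an $\varepsilon>0$ such that every positive sheet at distance less than $\varepsilon$ from $D$ is consistent.

The number $\varepsilon$ may be arbitrarily small and may depend on the scheme.

**Theorem 2** *Let $(Q,D)$ be a scheme that sets no floor. The following are equivalent.*

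*(a) The scheme is tolerant and has enough questions.*

*(b) $Q$ is a nested similarity network.*

*(c) Every positive sheet, admissible or not, is fitted by exactly one positive distribution.*

Theorem 1 shows that (b) implies (c). The count in Section 2.1 shows that (c) implies (a). We derive (b) from (a) in three lemmas.

The first two lemmas use the following observation. Let $Y\subseteq\Omega$ be nonempty, and take any list of questions whose scopes all meet $Y$. A distribution with support exactly $Y$ fits exactly one sheet for this list, and that sheet depends smoothly on the distribution. Such distributions form an open simplex of dimension $|Y|-1$. A smooth image of this simplex in a space of higher dimension has measure zero. Thus:

> $(*)$ If the list has total weight at least $|Y|$, then its sheets that are fitted by a distribution with support $Y$ form a set of measure zero.

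Call $Q$ *sparse* if $w(S)\le|S|-1$ for every nonempty $S$. Call a nonempty set $S$ *tight* if $w(S)=|S|-1$.

**Lemma 1** *Under (a), $Q$ is sparse and $\Omega$ is tight.*

By tolerance, the consistent sheets contain a nonempty open set. So do their restrictions to the questions inside $S$. If a positive $P$ fits a sheet, then $P(\cdot\mid S)$ fits the restriction. Observation $(*)$ with $Y=S$ gives $w(S)\le|S|-1$. Since there are enough questions, $w(\Omega)=N-1$. □

Call a cell $B_{q,k}$ *enclosed* if some tight set contains $B_{q,k}$ but does not contain $A_q$.

**Lemma 2** *If the scheme sets no floor and (a) holds, every cell is enclosed.*

Fix $q$ and $k$, and write $B=B_{q,k}$ and $A=A_q$. Form $Q'$ from $Q$ by replacing $q$ with the question $q'$ made of its other cells. If only one other cell exists, simply delete $q$. By Lemma 1, $Q'$ has total weight $N-2$.

A positive sheet for $Q$ corresponds to a pair $(s,\eta)$. Here $s=\theta_{q,k}$, and $\eta$ is the positive sheet for $Q'$ obtained by renormalizing the other entries of $\theta_q$. A distribution fits $(s,\eta)$ if and only if it fits $\eta$ and $P(B)=sP(A)$.

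*Step 1: an open set of answers for which $s$ can approach zero.* Let $\varepsilon$ be the tolerance. Since there is no floor, some $\theta\in D$ has $\theta_{q,k}<\varepsilon/4$. Move this mass to another cell of $q$ and then perturb the result slightly. This gives a sheet within $\varepsilon/2$ of $\theta$ whose only zero entry is $(q,k)$. It has the form $(0,\eta_0)$ with $\eta_0$ positive. By continuity, there are an open neighborhood $O$ of $\eta_0$ and an $s_0>0$ such that $(s,\eta)$ is consistent whenever $\eta\in O$ and $0<s<s_0$.

*Step 2: a generic choice of $\eta$.* For each nonempty $Y\subseteq\Omega$, apply $(*)$ to the questions of $Q'$ whose scopes meet $Y$. Finitely many sets of measure zero cannot cover $O$. So we can fix $\eta\in O$ with the following property:

> Whenever a distribution with support $Y$ fits $\eta$, the questions of $Q'$ that meet $Y$ have total weight at most $|Y|-1$.

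*Step 3: a distribution that excludes $B$ but not $A$.* The distributions that fit $\eta$, zeros allowed, form a polytope. At any point of it with $P(A)>0$, the ratio $P(B)/P(A)$ is a weighted average of the ratios at those vertices where $P(A)>0$. By Step 1 the ratio takes arbitrarily small values. There are finitely many vertices, so one of them, $P^*$, satisfies

$$P^*(B)=0<P^*(A).$$

*Step 4: the zeros of $P^*$ form a tight set.* Let $Y$ be the support of $P^*$ and let $Z=\Omega\setminus Y$. Then $B\subseteq Z$ and $A\not\subseteq Z$. By Step 2, the questions of $Q'$ inside $Z$ have total weight at least

$$(N-2)-(|Y|-1)=|Z|-1.$$

The question $q'$ is not among them, because $P^*(A\setminus B)>0$. They are therefore questions of $Q$, and $w(Z)\ge|Z|-1$. By sparsity $Z$ is tight. □

### 3.2 Recovering the Tree

The rest of the proof is combinatorial, and it also supplies a test for the model builder.

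#### Merging Algorithm

**Input:** A questionnaire $Q$.

**Output:** A tree showing that $Q$ is a nested similarity network, or failure.

1. Put each outcome in its own block. Mark all questions unused.
2. Find an unused question $q$ whose cells are contained in $r_q$ distinct blocks, one cell in each. Merge these blocks, make them the branches of a new node $q$, and mark $q$ used. Repeat while possible.
3. Succeed if one block remains and every question is used.

**Lemma 3** *If $Q$ is sparse, $\Omega$ is tight and every cell is enclosed, then the algorithm succeeds, whatever choices are made in step 2.*

We first note that two tight sets $S$ and $T$ that meet have a tight intersection. Counting questions gives

$$w(S\cup T)+w(S\cap T)\ge w(S)+w(T)=(|S\cup T|-1)+(|S\cap T|-1),$$

and sparsity forces equality in each term.

At all times, each used question lies inside a block, and the used questions inside a block $S$ have total weight $|S|-1$. Consider the blocks at termination.

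Suppose that each cell of an unused question $q$ lies within a block. Let these cells occupy $c$ blocks, with union $U$. Then

$$|U|-1\ge w(U)\ge(|U|-c)+(r_q-1).$$

So $c=r_q$, and step 2 could still be applied to $q$. Hence every question whose cells each lie within a block has been used.

We claim that every tight set lies within a block. Otherwise, let $T$ be a smallest tight set that does not, and let $q$ be any question inside $T$. Each cell $B_{q,k}$ has an enclosing tight set $Z$. The set $Z\cap T$ contains that cell and is tight. It is smaller than $T$, since it does not contain $A_q$. By minimality it lies within a block. Thus $q$ has been used, and so it lies inside a single block.

If $T$ meets $b$ blocks, it follows that

$$|T|-1=w(T)=\sum_{S}w(T\cap S)\le|T|-b,$$

where the sum runs over those blocks. So $b=1$, a contradiction.

Since $\Omega$ is tight, one block remains. Its used questions have weight $N-1=w(\Omega)$, so no question is unused. □

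Lemmas 1 to 3 show that (a) implies (b), which completes the proof of Theorem 2. □

A nested similarity network satisfies (a) when $D$ is the set of all sheets. The lemmas therefore show that the algorithm recognizes exactly these networks. Its running time is polynomial in $N$ and the number of questions. When there are enough questions and no floor, it decides tolerance without examining $D$.

Neither the floor condition nor tolerance can be omitted. The second analyst's questionnaire is not nested, yet it is tolerant if $D$ consists of the single sheet with answers $1/4$, $3/4$, $1/2$. That scheme sets a floor.

To see the role of tolerance, take three binary variables and seven questions in three groups:

$$\begin{aligned}
P(x{=}1\mid y{=}0)&=P(x{=}1\mid y{=}1)=\alpha,\\
P(y{=}1\mid z{=}1)&=P(y{=}1\mid z{=}0,x{=}0)=P(y{=}1\mid z{=}0,x{=}1)=\beta,\\
P(z{=}1\mid x{=}0)&=P(z{=}1\mid x{=}1)=\gamma.
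\end{aligned} \tag{3}$$

Read as in (1), these equations determine in turn $P(y)$, $P(x,y)$, $P(x,z)$ and $P(x,y,z{=}0)$. Subtraction gives $P(x,y,z{=}1)$. So for all $\alpha,\beta,\gamma\in[0,1]$ exactly one distribution fits, namely the product distribution. The number of questions is exactly $N-1$. Nevertheless, the merging algorithm stops after using the two questions with $z=0$ in their condition. By Theorem 2, arbitrarily small departures from the equalities in (3) can produce a contradiction.

The proof also applies to a wider class of questions. Replace the cells of a question by nonzero functions $f_1,\dots,f_r\ge0$ on $\Omega$, and ask for the ratios $E[f_k]/\sum_l E[f_l]$. This covers noisy tests and conditional expectations of quantities with values in $[0,1]$. Let $B_k$ be the support of $f_k$, and replace $P(B_k)$ and $P(A)$ by $E[f_k]$ and $\sum_l E[f_l]$. The arguments above go through without assuming that the supports are disjoint. Their disjointness becomes part of conclusion (b).

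### 3.3 Redundancy

Lemma 2 uses answers close to zero. If the contradictory sheet need not lie near $D$, moderate answers often suffice.

**Theorem 3** *Suppose $Q$ has enough questions and is not a nested similarity network. Suppose each outcome lies in at most $t$ scopes. Then there are a nonempty set $J$ of questions, and a cell $C_q$ of each $q\in J$, such that no positive distribution satisfies $P(C_q\mid A_q)>1-1/t$ for all $q\in J$.*

We use the matching argument of Aharoni and Linial [1986]. We seek a nonempty set $S$, with $J$ the questions inside it, and cells $C_q$ such that the sets $A_q\setminus C_q$ cover $S$. Give each question $r_q-1$ slots. Each slot can be matched to one outcome in the question's scope.

Suppose first that $Q$ is not sparse. Let $S$ be a minimal nonempty set with $w(S)\ge|S|$. A nonempty $X\subseteq S$ has access to $w(S)-w(S\setminus X)\ge|X|$ slots of questions in $J$. By Hall's theorem, all outcomes of $S$ can be matched to distinct slots. Each question receives at most $r_q-1$ outcomes, so it has a cell $C_q$ containing none of them.

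Suppose next that $Q$ is sparse. Then $\Omega$ is tight, and by Lemma 3 some cell $B$ of some question $q_0$ is not enclosed. Take $S=\Omega$ and remove one slot from $q_0$. For a nonempty $X\subseteq\Omega\setminus B$, put $Z=\Omega\setminus X$.

- If $A_{q_0}\subseteq Z$, then $X$ has access to $N-1-w(Z)\ge|X|$ slots.
- Otherwise $Z$ is not tight, and $X$ has access to $N-2-w(Z)\ge|X|$ slots.

So $\Omega\setminus B$ can be matched. Choose the cells as before. Since $q_0$ receives at most $r_{q_0}-2$ outcomes, we can also take $C_{q_0}\ne B$.

In both cases the sets $A_q\setminus C_q$ cover $S$. Therefore

$$\sum_{q\in J}P(A_q\setminus C_q)\ \ge\ P(S)\ \ge\ \frac1t\sum_{q\in J}P(A_q),$$

and some $q\in J$ has $P(C_q\mid A_q)\le1-1/t$. □

For example, the second analyst has $t=2$. The probabilities $P(b\mid\{a,b\})$, $P(d\mid\{c,d\})$ and $P(\{a,c\})$ cannot all exceed one half.

## 4 Certainty and Stability

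### 4.1 A Characterization of Multinets

So far all answers have been positive. Experts also say "always" and "never", and then the denominator in Eq. (2) may vanish. One might hope to prevent this by a suitable choice of independence assertions. The next theorem shows that no choice succeeds unless the scheme is already a recursive multinet.

**Theorem 4** *Let $(Q,D)$ be a tolerant independence scheme with enough questions. The following are equivalent.*

*(a) $Q$ is a recursive multinet.*

*(b) Every sheet in $D$, zeros allowed, is fitted by exactly one distribution.*

*(c) For some $\varepsilon>0$, the map $\theta\mapsto P_\theta$ is uniformly continuous on the positive sheets within distance $\varepsilon$ of $D$.*

By Theorem 2, $Q$ is a nested similarity network. Under (a), Equations (1) say that the probability of each outcome is the product of the answers along its path. This gives (b) and (c).

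For the converses, call a sheet $\sigma$ *certain* if it gives probability one to a chosen cell of each question. An outcome *survives* $\sigma$ if it lies in the chosen cell of every question whose scope contains it. A distribution fits $\sigma$ if and only if it is supported on survivors. We show that each of (b) and (c) implies

> $(\dagger)$ every certain sheet in $D$ has at most one survivor,

and that $(\dagger)$ implies (a). The implication from (b) is immediate.

*From (c) to $(\dagger)$.* We claim that if $\omega$ survives $\sigma$ and $\delta>0$, then some positive $\theta$ within $\delta$ of $\sigma$ has $P_\theta(\omega)>1-\delta$. Two survivors would then contradict uniform continuity.

We prove the claim by induction on the tree, in the notation of Eq. (2). Let $\omega\in S_k$. Fix positive answers within $\delta$ of $\sigma$ in the other branches. By induction, such answers in branch $k$ can make $P_k(\omega)$ as close to one as we wish.

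- If $\omega\notin B_k$, fix any positive root answer within $\delta$ of $\sigma$. As $P_k(\omega)\to1$ we have $P_k(B_k)\to0$, and Eq. (2) gives $P(S_k)\to1$.
- If $\omega\in B_k$, then $\sigma$ chooses cell $k$. Letting $\theta_k\to1$ again gives $P(S_k)\to1$.

This proves the claim.

*From $(\dagger)$ to (a).* Every certain sheet, admissible or not, has a survivor. To find one, descend from the root, always entering the branch of the chosen cell.

Now draw a certain sheet uniformly at random. An outcome $\omega$ survives with probability $\prod_{q:\,\omega\in A_q}1/r_q$. This probability is the same if we draw uniformly from the certain sheets in $D$, because the questions containing $\omega$ belong to different groups. By $(\dagger)$, the expected number of survivors is therefore at most one. Hence every certain sheet has exactly one survivor.

It follows that any two outcomes lie in different cells of some question, since otherwise both would survive a common sheet. Take $\omega\in S_{q,k}$, and take $\omega'$ in another branch of $q$. Only $q$ and its ancestors can have both outcomes in their scope. At a proper ancestor they share a branch, so they cannot lie in different cells. Thus $q$ separates them, and $\omega\in B_{q,k}$. Every cell equals its branch. □

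For example, suppose every question asks for the distribution of one variable given values of some others. Under the conditions of Theorem 4, either (b) or (c) forces some variable to be assessed unconditionally. For each of its values, some second variable is assessed given that value alone, and so on. A context-dependent ordering of the variables thus follows from the requirements.

### 4.2 Schemes Without an Ordering

Finally, we drop tolerance and treat the independence assertions as exact. The questionnaire may now be redundant, and scheme (3) shows that it need not be a tree. The product form of the distribution nevertheless remains.

**Theorem 5** *Let $(Q,D)$ be an independence scheme in which every sheet of $D$, zeros allowed, is fitted by exactly one distribution. Then the distribution that fits $\theta\in D$ is*

$$P(\omega)=\prod_{(q,k):\ \omega\in B_{q,k}}\theta_{q,k}. \tag{4}$$

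A certain sheet $\sigma\in D$ chooses one cell index $\sigma_g$ for each group $g$. By assumption it has exactly one survivor, $\omega(\sigma)$. Draw the indices independently, each according to its group's answer in $\theta$. The questions containing a given outcome belong to different groups, so $\omega(\sigma)$ has distribution (4). It remains to show that this distribution fits $\theta$.

Fix a group $g$ whose questions have $r$ cells, and fix the indices of all other groups. Let $\omega_k$ be the survivor when $\sigma_g=k$. Equations (1) are linear. So it suffices to check them, for the questions of $g$, under this conditional distribution of $\omega(\sigma)$.

Suppose some $\omega_k$ lies in no scope of $g$. Then it survives every choice of $\sigma_g$, so all the $\omega_k$ coincide. Both sides of (1) are zero.

Otherwise, each $\omega_k$ lies in cell $k$ of a unique question $q_k$ of $g$. Consider the admissible sheet that is uniform on $g$ and keeps the fixed certain answers elsewhere. Let $R$ be the distribution that fits it. Every outcome in the support of $R$ survives some choice of $\sigma_g$, so it is one of $\omega_1,\dots,\omega_r$.

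Choose $l$ with $R(\omega_l)>0$. Since the answer on $g$ is uniform, every cell of $q_l$ has positive probability under $R$. Cell $k$ of $q_l$ must then contain $\omega_k$, for each $k$. So the conditional distribution puts mass $\theta_{q_l,k}$ on cell $k$ of $q_l$, and no mass on the other scopes of $g$. It satisfies (1). □

The unique-survivor condition parallels the unique fixed points by which Baumeler and Wolf [2016] characterize consistent processes that have no causal order.

By Eq. (4), the maximum likelihood estimates in any scheme covered by Theorem 5 are relative frequencies. For a discrete Markov network, the maximum likelihood estimate is a rational function of the counts only if the graph is chordal [Geiger et al., 2006]. Hence the positive sheets of such a scheme never describe exactly the positive distributions of a nonchordal Markov network.

The product (4) need not have a first factor, as the following example shows. In $\{0,1\}^8$ choose edges $e_1,\dots,e_8$, with $e_i$ in direction $i$, at pairwise Hamming distance at least two. A greedy choice works, since each chosen edge rules out at most 16 of the 128 edges in any direction. Form $\Omega$ by merging the two ends of each $e_i$ into one outcome.

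Group $i$ has two kinds of questions, with cells ordered by coordinate $i$. One kind compares the two ends of an edge in direction $i$, when both ends are unmerged. The other compares $e_j$, for $j\ne i$, with its translate in direction $i$. Eight independent coins give a distribution that fits any admissible sheet.

No other distribution fits. Given one that does, split the mass of each $e_j$ between its ends according to the answer of group $j$. Each translate of $e_j$ is already split in this proportion, by a question of group $j$. Hence every edge in direction $i$ is split according to the answer of group $i$, and the coordinates are independent with the prescribed distributions.

In a recursive multinet, the root's answer contributes a factor to every outcome. Here the answer of group $i$ contributes no factor to $e_i$, so no group can serve as the root.

## 5 Summary

We have classified the tolerant schemes that list enough conditional probabilities to determine a distribution on a finite space and bound none of them away from zero. They are exactly the nested similarity networks, whatever other constraints relate the answers. A merging procedure recognizes them, and Eq. (2) recovers the distribution.

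Within this class, an independence scheme remains determinate with zeros, or is uniformly stable, exactly when it is a recursive multinet. The two constructions of Geiger and Heckerman, applied recursively, thus exhaust the possibilities under these requirements.

A scheme of a different shape must give up at least one of our assumptions. It may rely on assertions holding exactly, as in Section 4.2, or keep some answers away from zero. It may assess other quantities, such as odds ratios, or assert independence for probabilities that are not listed. It may also aim to determine only part of the distribution, such as the posterior of the hypotheses. Classifying schemes of these kinds remains open.
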